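\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\tv}{{\rm tv}}
\DeclareMathOperator{\Att}{Att}

\title{A Short Proof of High-Temperature Convergence for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Blumer, Juan, Kleinberg, Kumar, Rashtchian, and Tomkins: above a finite temperature, the empirical KV cache of a fixed multi-layer transformer converges almost surely to a limit that does not depend on the prompt. The original proof shows that the cache tracks a measure-valued ODE. We replace this analysis by one inequality between the cache that the model reads and the cache that it writes. The inequality gives the whole theorem, including uniqueness of the fixed point and exponential stability of the ODE, for the same class of transformers.
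\end{abstract}

\section{Introduction}

This paper concerns a fixed transformer that keeps sampling tokens forever. \citet{blumer2026} describe its state at time $t$ by the empirical distribution $\eta_t$ of the vectors in its global KV cache. They define a map $\Gamma_\tau$, where $\Gamma_\tau(\eta)$ is the long-run distribution of the vectors that the model would write at temperature $\tau$ if its cache were held at $\eta$. Their main result (their Theorem~11) is that, for large $\tau$, this map has a unique fixed point, which attracts all solutions of $d\eta/ds=\Gamma_\tau(\eta)-\eta$ exponentially fast and is the almost sure limit of $\eta_t$. We show that \textsl{the theorem can be proved without ever comparing the random process with the ODE}.

\paragraph{The Tracking Proof.}
The only earlier proof we know is the original one. It constructs a law for the recent tokens at each RoPE phase, and shows that this family is continuous in the phase and Lipschitz in the cache. Time is then cut into blocks, long enough for the recent tokens to mix and short enough for the cache to stay nearly constant. A uniform equidistribution lemma averages the phase over each block, and the blocks are joined on a logarithmic time scale to show that $\eta_t$ tracks the ODE. A further calculation shows that $\Gamma_\tau$ is a contraction.

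\paragraph{Reading and Writing.}
We distinguish the distribution $\xi_t$ that the attention heads \emph{read} from the empirical distribution $\eta_t$ of the vectors that the model \emph{writes}. For a suitable metric $\rho$, large $\tau$, and every fixed $\eta$, we prove
\begin{equation}
\label{eq:intro}
\limsup_{t\to\infty}\rho\bigl(\eta_t,\Gamma_\tau(\eta)\bigr)
\le
\frac12\,\limsup_{t\to\infty}\rho(\xi_t,\eta)
\qquad\text{a.s.}
\end{equation}
When $\xi_t$ is constant, this says that $\Gamma_\tau$ is a contraction. In the actual transformer $\xi_t=\eta_t$, and then it says that the limiting distance from $\eta_t$ to the fixed point is at most half of itself.

Inequality \eqref{eq:intro} is easier than tracking because the entire run is compared with a single Markov chain, the one with cache $\eta$. We put the phase into the state of this chain, which makes it time-homogeneous. By the martingale law of large numbers, every limit point of the occupation measure of the run is nearly invariant for the chain, and is therefore near its stationary law. The proof needs no blocks, no time change, no uniform equidistribution, and no regularity estimates for the stationary law.

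We retain from \citet{blumer2026} the layer-weighted norm, the elementary bounds on attention and on the output softmax, and the final Gr\"onwall step. We prove each of these where it is used, and assume none of their results.

\subsection{Background}

Tokens $x_1,x_2,\ldots$ lie in a vocabulary $\Sigma$ of finite size $V$, and $\cF_t$ is the $\sigma$-field generated by the first $t$ of them. For a compact metric space $X$, let $\cP(X)$ be its set of Borel probability measures. We write $\nu(f)=\int f\,d\nu$, use $g\#\nu$ for the image of $\nu$ under a map $g$, and use $\delta_z$ for a point mass. The \emph{total variation} and \emph{$1$-Wasserstein} distances are
\[
\|\nu-\nu'\|_\tv=\sup_{f\in C(X),\ 0\le f\le1}|\nu(f)-\nu'(f)|,
\qquad
d_1(\nu,\nu')=\sup_{\operatorname{Lip}(\varphi)\le1}|\nu(\varphi)-\nu'(\varphi)|.
\]

\paragraph{Standard Facts.}
The space $\cP(X)$ is weakly compact, and $d_1$ metrizes weak convergence \citep[Chapter~6]{villani2009}. Both distances are complete, and $d_1(\nu,\nu')\le\operatorname{diam}(X)\|\nu-\nu'\|_\tv$. Maps and Markov kernels do not increase total variation. We also use Banach's fixed point theorem, Gr\"onwall's inequality, uniqueness of Haar measure, and the martingale law of large numbers: the running averages of uniformly bounded martingale differences tend to zero a.s.

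\section{Multi-Layer Transformer}
\label{sec:multi}

We work in the model of \citet[Section~3]{blumer2026}. It has $L$ \emph{global} attention layers, which see the whole history, and $L_{\rm loc}$ \emph{local} layers, which see at most the last $w$ positions and use only relative offsets. The layers may come in any order, and each computes its keys and values from its own input. The remaining operations (projections, MLPs, residual maps, and normalization) act on one position at a time.

Let $\btheta$ be the vector of RoPE frequencies of the global heads. At position $t$ these heads rotate their queries and keys by the \emph{phase} $\omega_t=t\btheta\bmod2\pi$. The closure of $\mathbb Z\btheta$ in the torus is a compact group $H$; let $\mu$ be its Haar probability measure.

Position $t$ writes a cache vector $z_t=(z_t^{(1)},\ldots,z_t^{(L)})$, where $z_t^{(j)}$ lists the rotated keys and the values of the $j$th global layer. The \emph{empirical cache} is $\eta_t=\frac1t\sum_{p\le t}\delta_{z_p}$. A global head of dimension $d$ with rotated query $q$ returns $\Att(q,\eta_t)$, where
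\begin{equation}
\label{eq:att}
\Att(q,\xi)=
\frac{\int v(z)\exp\bigl(\langle q,k(z)\rangle/\sqrt d\bigr)\,d\xi(z)}
{\int\exp\bigl(\langle q,k(z)\rangle/\sqrt d\bigr)\,d\xi(z)},
\end{equation}
and $k(z),v(z)$ are the key and value coordinates of that head. The model outputs logits $\ell_t\in\mathbb R^V$. After an arbitrary finite prompt, $x_{t+1}$ is drawn from $\sigma(\ell_t):=\operatorname{softmax}(\ell_t/\tau)$.

We consider two kinds of \emph{run}, according to the distribution $\xi_t$ that the global heads use in \eqref{eq:att} at position $t$. The \emph{actual run}, just described, has $\xi_t=\eta_t$. The \emph{run frozen at $\eta'$} has $\xi_t=\eta'$ for all $t$. A frozen run still writes vectors $z_t$, and $\eta_t$ still denotes their empirical distribution.

Each local layer looks back at most $w-1$ positions. Put $W=1+L_{\rm loc}(w-1)$ and define the \emph{state}
\[
y_t=(x_{t-W+1},\ldots,x_t;\ \omega_t)\in S:=\Sigma^W\times H,
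\]
padded arbitrarily if $t<W$. For $t\ge W$, unrolling the layers expresses $z_t$ and $\ell_t$ as the outputs of one fixed finite circuit with inputs $y_t$ and $\xi_{t-W+1},\ldots,\xi_t$. Let $g_\eta(y)$ and $h_\eta(y)$ be the cache vector and logits that this circuit returns on $y\in S$ when all $W$ distributions equal $\eta$.

The hypotheses are those of \citet{blumer2026}. On the reachable set, the position-wise maps are Lipschitz, and the hidden states, queries, keys, values, and logits are bounded. Thus the logits lie in some interval $[-B,B]$ with $B>0$, and the cache vectors lie in a compact set $\cZ$. As in that paper, this includes the computations with the cache frozen at any $\eta\in\cP(\cZ)$.\footnote{This convention is what makes $\Gamma_\tau$ a self-map of $\cP(\cZ)$, and it excludes no model. If the hypotheses are known only along actual runs, extend each coordinate of each position-wise map to a Lipschitz function on the whole space \citep{mcshane1934}, truncate it to keep it bounded, and take $\cZ$ to be a large ball. The actual runs do not change.} The maps $g_\eta:S\to\cZ$ and $h_\eta:S\to[-B,B]^V$ are compositions of continuous maps, and so are continuous.

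We first bound the effect of the cache on one forward pass. For $0<\epsilon\le1$, let
\[
\|z\|_\epsilon=\sum_{j=1}^L\epsilon^j\|z^{(j)}\|.
\]
Let $\rho$ be the $1$-Wasserstein distance on $\cP(\cZ)$ and $\Delta$ the diameter of $\cZ$, both for this norm. Up to constant factors, $\rho$ equals the Euclidean Wasserstein distance $d_1$.

\begin{lemma}
\label{lem:pass}
There are $\epsilon\in(0,1]$ and $K<\infty$, independent of $\tau$, such that in every run, for all $\eta\in\cP(\cZ)$ and $t\ge W$,
\[
\|z_t-g_\eta(y_t)\|_\epsilon\le\frac{D_t}4,
\qquad
\|\sigma(\ell_t)-\sigma(h_\eta(y_t))\|_\tv\le\frac{KD_t}\tau,
\qquad\text{where }
D_t=\max_{t-W<p\le t}\rho(\xi_p,\eta).
\]
\end{lemma}
\begin{proof}
Let $C$ denote constants that depend only on the model, and not on $\epsilon$ or $\tau$. For a head in global layer $j$, the integrands in \eqref{eq:att} are bounded and Lipschitz in $(q,z^{(j)})$, and the denominator is bounded away from zero. Since $\|z^{(j)}\|\le\epsilon^{-j}\|z\|_\epsilon$,
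\[
\|\Att(q,\xi)-\Att(q',\eta)\|\le C\|q-q'\|+C\epsilon^{-j}\rho(\xi,\eta).
\]
All other operations, including local attention and the rotations, are Lipschitz and do not read the global cache.

Evaluate the circuit on $y_t$ twice, once with the $\xi_p$ and once with $\eta$. By induction along the circuit, a quantity that uses global attention outputs only from layers $1,\ldots,j$ changes by at most $C\epsilon^{-j}D_t$. The block $z_t^{(j)}$ uses only those from layers $1,\ldots,j-1$. Hence
\[
\|z_t-g_\eta(y_t)\|_\epsilon\le\sum_{j=1}^L\epsilon^j\,C\epsilon^{-(j-1)}D_t=CL\epsilon D_t,
\qquad
\|\ell_t-h_\eta(y_t)\|_\infty\le C\epsilon^{-L}D_t.
\]
The derivative of $\sigma$ in a direction $b$ has coordinates $\sigma_a\,(b_a-\langle\sigma,b\rangle)/\tau$, so its $1$-norm is at most $2\|b\|_\infty/\tau$. Thus $\|\sigma(\ell)-\sigma(\ell')\|_\tv\le\|\ell-\ell'\|_\infty/\tau$. Choose $\epsilon$ with $CL\epsilon\le1/4$, and set $K=C\epsilon^{-L}$.
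\end{proof}

We fix this $\epsilon$ from now on.

\subsection{Frozen Cache Dynamics}

With the cache frozen at $\eta$, the state is a time-homogeneous Markov chain on $S$. From state $y$, its kernel $P_\eta$ appends a token drawn from $\sigma(h_\eta(y))$, discards the oldest token, and adds $\btheta$ to the phase. If $f$ is continuous, so is $P_\eta f$.

The chain never forgets its initial phase. We therefore restrict it to the set $\cM$ of distributions on $S$ with phase marginal $\mu$. This set is closed in total variation and is preserved by $P_\eta$. On $\cM$, a nearly invariant distribution is close to the invariant one.

\begin{lemma}
\label{lem:chain}
Let $\beta=e^{-2BW/\tau}$. For every $\eta\in\cP(\cZ)$ there is a unique $m_\eta\in\cM$ with $m_\eta P_\eta=m_\eta$, and every $\nu\in\cM$ satisfies
\[
\|\nu-m_\eta\|_\tv\le\frac W\beta\,\|\nu-\nu P_\eta\|_\tv.
\]
\end{lemma}
\begin{proof}
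Write $P=P_\eta$. Each token has probability at least $e^{-2B/\tau}/V$, and $W$ steps overwrite all $W$ tokens. Hence $P^W=\beta U+(1-\beta)R$, where $R$ is a Markov kernel and $U$ draws $W$ independent uniform tokens and adds $W\btheta$ to the phase. Since $\nu U$ is the same for all $\nu\in\cM$, the map $\nu\mapsto\nu P^W$ contracts $\cM$ by the factor $1-\beta$. Let $m_\eta$ be its unique fixed point. Then $m_\eta P$ is also a fixed point, so $m_\eta P=m_\eta$. Finally,
\[
\|\nu-m_\eta\|_\tv
\le\|\nu-\nu P^W\|_\tv+\|\nu P^W-m_\eta P^W\|_\tv
\le W\|\nu-\nu P\|_\tv+(1-\beta)\|\nu-m_\eta\|_\tv.
\qedhere
\]
\end{proof}

The distribution of the cache vector written in stationarity is
\[
\Gamma_\tau(\eta):=g_\eta\#m_\eta.
\]
This is the map of \citet{blumer2026} in different notation. They start from laws $\pi_\eta(\omega)$ on $\Sigma^W$ such that one frozen step carries $\pi_\eta(\omega)$ to $\pi_\eta(\omega+\btheta)$. That relation makes $\pi_\eta(\omega)(u)\,d\mu(\omega)$ an invariant element of $\cM$, so it is $m_\eta$. They then take the law of the vector written one step later, which is $g_\eta\#(m_\eta P_\eta)=g_\eta\#m_\eta$.

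\subsection{The Read--Write Inequality}

We now compare a run of either kind with the chain frozen at $\eta$.

\begin{lemma}
\label{lem:key}
In every run, and for every $\eta\in\cP(\cZ)$, almost surely
\[
\limsup_{t\to\infty}\rho\bigl(\eta_t,\Gamma_\tau(\eta)\bigr)
\le
\left(\frac14+\frac{\Delta KW}{\beta\tau}\right)
\limsup_{t\to\infty}\rho(\xi_t,\eta).
\]
\end{lemma}
\begin{proof}
Let $D=\limsup_t\rho(\xi_t,\eta)=\limsup_tD_t$, and let $\nu_t=\frac1t\sum_{p\le t}\delta_{y_p}$. For $f\in C(S)$, the terms $f(y_{p+1})-\mathbb E[f(y_{p+1})\mid\cF_p]$ are bounded martingale differences, so a.s.
\begin{equation}
\label{eq:lln}
\nu_t(f)-\frac1t\sum_{p\le t}\mathbb E[f(y_{p+1})\mid\cF_p]\longrightarrow0.
\end{equation}
Since $C(S)$ is separable, a.s.\ this holds for all $f$ at once. Fix such an outcome. Choose a subsequence along which $\rho(\eta_t,\Gamma_\tau(\eta))$ tends to its limit superior and $\nu_t$ converges weakly, say to $\nu$.

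(i) \textit{The phase is uniform.} Applied to functions of the phase alone, \eqref{eq:lln} shows that the phase marginal of $\nu$ is invariant under translation by $\btheta$. As $\mathbb Z\btheta$ is dense in $H$, it is invariant under all of $H$. Thus $\nu\in\cM$.

(ii) \textit{The limit is nearly invariant.} Let $f:S\to[0,1]$ be continuous. For all large $p$, the second bound of Lemma~\ref{lem:pass} gives
\[
\bigl|\mathbb E[f(y_{p+1})\mid\cF_p]-P_\eta f(y_p)\bigr|\le KD_p/\tau.
\]
Averaging over $p\le t$ and using \eqref{eq:lln}, we obtain $|\nu(f)-\nu(P_\eta f)|\le KD/\tau$ in the limit. So $\|\nu-\nu P_\eta\|_\tv\le KD/\tau$, and Lemma~\ref{lem:chain} yields
\begin{equation}
\label{eq:near}
\|\nu-m_\eta\|_\tv\le\frac{KW}{\beta\tau}\,D.
\end{equation}

(iii) \textit{From states to cache vectors.} By the triangle inequality through $g_\eta\#\nu_t$ and $g_\eta\#\nu$,
\[
\rho\bigl(\eta_t,\Gamma_\tau(\eta)\bigr)
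\le
\frac1t\sum_{p\le t}\|z_p-g_\eta(y_p)\|_\epsilon
+\rho(g_\eta\#\nu_t,\,g_\eta\#\nu)
+\Delta\|\nu-m_\eta\|_\tv.
\]
The first term is at most $D/4+o(1)$ by Lemma~\ref{lem:pass}. The second tends to zero along the subsequence, since $g_\eta$ is continuous. The third is bounded by \eqref{eq:near}.
\end{proof}

\subsection{High-Temperature Convergence}

A \emph{solution} of the cache ODE is a curve $(\zeta_s)_{s\ge0}$ in $\cP(\cZ)$ such that
\begin{equation}
\label{eq:ode}
\frac d{ds}\zeta_s(\varphi)=\Gamma_\tau(\zeta_s)(\varphi)-\zeta_s(\varphi)
\qquad\text{for every Lipschitz }\varphi:\cZ\to\mathbb R.
\end{equation}

\begin{theorem}[{\citealp[Theorem~11]{blumer2026}}]
\label{thm:main}
Each transformer in the class above has a threshold $\tau_c<\infty$ such that the following hold whenever $\tau>\tau_c$.

{\rm(i)} The map $\Gamma_\tau$ has exactly one fixed point $\eta_\tau^*$.

{\rm(ii)} In the actual run, from any prompt, $d_1(\eta_t,\eta_\tau^*)\to0$ a.s.

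{\rm(iii)} Every solution of \eqref{eq:ode} tends to $\eta_\tau^*$ exponentially fast in $d_1$.
\end{theorem}
\begin{proof}
Take $\tau_c=W\max\{2B,\,4e\Delta K\}$. For $\tau>\tau_c$ we have $\beta\ge1/e$, so the factor in Lemma~\ref{lem:key} is at most $1/2$, and \eqref{eq:intro} holds. It suffices to prove the claims with $\rho$ in place of $d_1$.

(i) Consider the run frozen at $\eta'$. With $\eta=\eta'$, the right side of \eqref{eq:intro} is zero, so $\eta_t\to\Gamma_\tau(\eta')$ a.s. For the same run and an arbitrary $\eta$, \eqref{eq:intro} therefore reads
\begin{equation}
\label{eq:contraction}
\rho\bigl(\Gamma_\tau(\eta'),\Gamma_\tau(\eta)\bigr)\le\tfrac12\,\rho(\eta',\eta).
\end{equation}
Banach's theorem gives the unique fixed point $\eta_\tau^*$.

(ii) Consider the actual run, and let $D=\limsup_t\rho(\eta_t,\eta_\tau^*)\le\Delta$. Since $\xi_t=\eta_t$, inequality \eqref{eq:intro} with $\eta=\eta_\tau^*$ says that $D\le D/2$ a.s. Hence $D=0$ a.s.

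(iii) Since $\eta_\tau^*$ is a fixed point, \eqref{eq:ode} gives
\[
\frac d{ds}\Bigl[e^s(\zeta_s-\eta_\tau^*)(\varphi)\Bigr]
=e^s\bigl(\Gamma_\tau(\zeta_s)-\Gamma_\tau(\eta_\tau^*)\bigr)(\varphi).
\]
Integrate, apply \eqref{eq:contraction}, and take the supremum over $1$-Lipschitz $\varphi$. The continuous function $r(s)=e^s\rho(\zeta_s,\eta_\tau^*)$ then satisfies $r(s)\le r(0)+\frac12\int_0^sr(s')\,ds'$. By Gr\"onwall's inequality, $\rho(\zeta_s,\eta_\tau^*)\le e^{-s/2}\rho(\zeta_0,\eta_\tau^*)$.
\end{proof}

The proof also identifies the limiting statistics of the text. In the actual run with $\eta=\eta_\tau^*$, the bound \eqref{eq:near} holds with $D=0$ for every limit point of $\nu_t$. Thus $\nu_t\to m_{\eta_\tau^*}$ weakly a.s., and the frequencies of tokens and $W$-grams converge to limits that do not depend on the prompt.

\section{Related Work}

\paragraph{Long generation in transformers.}
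The model, the map $\Gamma_\tau$, and Theorem~\ref{thm:main} are due to \citet{blumer2026}. Our Lemma~\ref{lem:pass} adapts the forward-pass estimates inside their Lemma~10, and the $W$-step lower bound in Lemma~\ref{lem:chain} appears in their Section~3.1. Our Lemmas~\ref{lem:chain} and~\ref{lem:key} take the place of their Lemmas~5--7, Theorem~8, Corollary~9, and the rest of Lemma~10. Their route, which follows the ODE method of \citet{benaim1999}, also establishes tracking at low temperatures. They show separately, by a three-token example, that no threshold works for all models. We neither use nor reprove these two results. \citet{xiang2026} proves that the effect of a prompt on the hidden states decays when the continuation is held fixed, a setting without feedback through sampling.

\paragraph{Occupation measures and stationary laws.}
Obtaining invariant measures as limit points of time averages goes back to \citet{krylov1937}. \citet{breiman1960} used martingale differences to prove a strong law for uniquely ergodic Markov chains on compact spaces. Lemma~\ref{lem:key} is an approximate form of this classical argument, in which the process follows the kernel only up to an error. Lemma~\ref{lem:chain} is Doeblin's contraction argument, restricted to $\cM$, followed by a perturbation bound of a standard type \citep{seneta1988,mitrophanov2005}.

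\paragraph{Self-interacting Markov chains.}
Chains whose kernel depends on their own occupation measure were studied by \citet{delmoral2004}, who prove convergence under contraction hypotheses. Related results for interacting and adaptive Monte Carlo are given by \citet{delmoral2010} and \citet{fort2011}. The principle that weak feedback forces convergence comes from this literature. Those analyses rely on mixing of the frozen kernels, whereas $P_\eta$ remembers a nontrivial RoPE phase forever. In a transformer the recorded vector also depends on the cache, and this dependence does not weaken as the temperature grows.

\section{Conclusion}

At high temperature, a transformer that reads a cache near $\eta$ writes, in the long run, a cache at most half as far from $\Gamma_\tau(\eta)$. For frozen runs this makes $\Gamma_\tau$ a contraction, and for the actual run it gives almost sure convergence. Tracking the ODE remains useful below the threshold, but the convergence theorem does not depend on it.

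\subsection*{AI use statement}

The proofs and text of this paper were produced by an AI model.

\begin{thebibliography}{99}

\bibitem[Bena\"im(1999)]{benaim1999}
M.~Bena\"im.
Dynamics of stochastic approximation algorithms.
In \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Mathematics 1709, pages 1--68. Springer, 1999.

\bibitem[Blumer et~al.(2026)]{blumer2026}
K.~Blumer, D.-C. Juan, J.~Kleinberg, R.~Kumar, C.~Rashtchian, and A.~Tomkins.
Asymptotic behavior of transformers.
arXiv:2610.19358, 2026.

\bibitem[Breiman(1960)]{breiman1960}
L.~Breiman.
The strong law of large numbers for a class of Markov chains.
\emph{Annals of Mathematical Statistics}, 31(3):801--803, 1960.

\bibitem[Del~Moral and Doucet(2010)]{delmoral2010}
P.~Del~Moral and A.~Doucet.
Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued equations.
\emph{Annals of Applied Probability}, 20(2):593--639, 2010.

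\bibitem[Del~Moral and Miclo(2004)]{delmoral2004}
P.~Del~Moral and L.~Miclo.
On convergence of chains with occupational self-interactions.
\emph{Proceedings of the Royal Society of London A}, 460:325--346, 2004.

\bibitem[Fort et~al.(2011)]{fort2011}
G.~Fort, E.~Moulines, and P.~Priouret.
Convergence of adaptive and interacting Markov chain Monte Carlo algorithms.
\emph{Annals of Statistics}, 39(6):3262--3289, 2011.

\bibitem[Kryloff and Bogoliouboff(1937)]{krylov1937}
N.~Kryloff and N.~Bogoliouboff.
La th\'eorie g\'en\'erale de la mesure dans son application \`a l'\'etude des syst\`emes dynamiques de la m\'ecanique non lin\'eaire.
\emph{Annals of Mathematics}, 38(1):65--113, 1937.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane.
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem[Mitrophanov(2005)]{mitrophanov2005}
A.~Yu. Mitrophanov.
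Sensitivity and convergence of uniformly ergodic Markov chains.
\emph{Journal of Applied Probability}, 42(4):1003--1014, 2005.

\bibitem[Seneta(1988)]{seneta1988}
E.~Seneta.
Perturbation of the stationary distribution measured by ergodicity coefficients.
\emph{Advances in Applied Probability}, 20(1):228--230, 1988.

\bibitem[Villani(2009)]{villani2009}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem[Xiang(2026)]{xiang2026}
S.~Xiang.
A conditional no-hair theorem for transformers: How language models forget their prompt.
arXiv:2610.24133, 2026.

\end{thebibliography}

\end{document}
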